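# A Short Proof of the Descent Theorem for the Dynamic Barrier Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Gong, Liu and Liu (2021) bounds the time derivative of the $\ell_1$ penalty function along the continuous-time dynamic barrier flow by the negative of a KKT score. It applies to differentiable objectives and constraints, with a barrier that has the sign of the constraint residual, wherever the flow is defined. The original proof treats infeasible, interior and boundary points separately. We replace the three cases by one scalar estimate, adapted from sequential quadratic programming. The estimate also repairs an incorrect step in the boundary case. There the penalty can have a corner, and we prove the bound for both one-sided derivatives.

## 1 Introduction

Gong et al. (2021) introduced the dynamic barrier method for the possibly non-convex problem

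$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad g(\theta)\le c, \tag{1}$$

which includes lexicographic optimization as the case $c=\inf g$. The method follows the gradient flow of $f$ as closely as possible, subject to $\frac{d}{dt}g\le-\phi$. The barrier $\phi$ may be any function with the same sign as $g-c$. Their convergence rates all rest on their Theorem 3.2, a differential inequality for the penalty $f+\mu[g-c]_+$, where $[x]_+=\max(x,0)$.

The only obstacle in that theorem is the corner of $[\,\cdot\,]_+$. The original proof splits according to the sign of $g-c$, computes the derivative of the penalty twice, and argues separately on the boundary $g=c$. The boundary argument asserts that the flow is tangent to the boundary, which can fail (Example 3.1).

Our observation is that two real numbers have the same sign exactly when one is a positive multiple of the other. At any single point, an arbitrary barrier is therefore a linear one, $\phi=a(g-c)$ with $a>0$. A small step at the barrier rate multiplies $g-c$ by a positive number, and positive factors commute with $[\,\cdot\,]_+$. So we never need to locate the point relative to the boundary, and we use no auxiliary lemma or nonsmooth calculus.

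**Related Work.** The closest earlier argument is the classical proof that a step of sequential quadratic programming (SQP) is a descent direction for the $\ell_1$ merit function (Han, 1977; Powell, 1978). It corresponds to $\phi=g-c$. We borrow from it the idea of scaling the linearized residual, which appears for equality constraints in the proof of Theorem 18.2 of Nocedal and Wright (2006).

For flows with linear barriers, Allibhoy and Cortés (2024) use the $\ell_1$ penalty as a Lyapunov function. Zhang et al. (2025, Theorem 4) prove an integrated descent inequality for such flows under boundedness assumptions. Separate estimates for $f$ and for the constraint appear in Corollary 3.3 of Gong et al. (2021), as consequences of their theorem. They also appear in discrete time, for $\phi=\beta\|\nabla g\|^2$, in Cao et al. (2025, Lemma 5.1).

For general barriers, the only earlier proof we know is the original one. What we add is the pointwise reduction to a linear barrier, and a form of the SQP estimate that treats both time directions at once.

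## 2 Main Result

The dynamic barrier flow is

$$\frac{d\theta_t}{dt}=-v_t,\qquad v_t=\arg\min_{v\in\mathbb R^d}\Big\{\|\nabla f(\theta_t)-v\|^2\quad\text{s.t.}\quad\nabla g(\theta_t)^\top v\ge\phi(\theta_t)\Big\}. \tag{2}$$

**Assumption 2.1.** *The functions $f$ and $g$ are differentiable, and $\phi$ satisfies the sign condition*

$$\operatorname{sign}\phi(\theta)=\operatorname{sign}(g(\theta)-c),\qquad\forall\theta\in\mathbb R^d, \tag{3}$$

*where $\operatorname{sign}0=0$. The curve $\theta_t$ solves (2) for $t\in[0,\infty)$. In particular, the program in (2) is feasible along the curve.*

When $\nabla g(\theta_t)\ne0$, the vector $v_t$ is the projection of $\nabla f(\theta_t)$ onto a half-space, so

$$v_t=\nabla f(\theta_t)+\lambda_t\nabla g(\theta_t),\qquad\lambda_t=\frac{[\phi(\theta_t)-\nabla f(\theta_t)^\top\nabla g(\theta_t)]_+}{\|\nabla g(\theta_t)\|^2}. \tag{4}$$

When $\nabla g(\theta_t)=0$, feasibility gives $v_t=\nabla f(\theta_t)$, and we set $\lambda_t=0$. If $\lambda_t>0$, the projection lies on the bounding hyperplane. Hence the usual feasibility and slackness relations hold:

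$$\nabla g(\theta_t)^\top v_t\ge\phi(\theta_t),\qquad\lambda_t\nabla g(\theta_t)^\top v_t=\lambda_t\phi(\theta_t). \tag{5}$$

The penalty function and the KKT score of Gong et al. (2021) are

$$\begin{aligned}
P_\mu(\theta)&=f(\theta)+\mu[g(\theta)-c]_+,\\
K_\nu(\theta,\lambda)&=\|\nabla f(\theta)+\lambda\nabla g(\theta)\|^2+\nu[\phi(\theta)]_++\lambda[-\phi(\theta)]_+.
\end{aligned}$$

Since $t\mapsto P_\mu(\theta_t)$ can have a corner, a statement about every time needs a convention for the derivative. We use the two-sided upper derivative

$$\overline D F(t)=\limsup_{\epsilon\to0}\frac{F(t+\epsilon)-F(t)}{\epsilon},$$

where $\epsilon$ takes both signs, except that $\epsilon>0$ at $t=0$. It equals $F'(t)$ whenever that exists, and it dominates every one-sided or Dini derivative. The next statement therefore contains Theorem 3.2 of Gong et al. (2021), that is, inequality (21) of their supplement, under each of these readings of $d/dt$.

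**Theorem 2.2.** *Under Assumption 2.1, for every $\mu\ge0$ and every $t\in[0,\infty)$,*

$$\overline D P_\mu(\theta_t)\le-K_{\mu-\lambda_t}(\theta_t,\lambda_t). \tag{6}$$

No convexity, continuity of $\phi$, or uniform bound on $\lambda_t$ is required, and $\mu$ may be smaller than $\lambda_t$.

The following corollary is not needed for the theorem. It shows that the convention matters at one time at most, and that (6) can be integrated, which is how Gong et al. obtain their rates.

**Corollary 2.3.** *Let Assumption 2.1 hold and let $\mu\ge0$.*

*i) The violation $[g(\theta_t)-c]_+$ is non-increasing, and $t\mapsto P_\mu(\theta_t)$ is differentiable at all times with at most one exception.*

*ii) If moreover $f$ and $g$ are continuously differentiable, $\phi$ is Borel measurable, and $t\mapsto\theta_t$ is locally absolutely continuous, then*

$$\int_0^tK_{\mu-\lambda_s}(\theta_s,\lambda_s)\,ds\le P_\mu(\theta_0)-P_\mu(\theta_t),\qquad\forall t\ge0.$$

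## 3 Proofs

### 3.1 Proof of Theorem 2.2

*Proof of Theorem 2.2.* Fix $t$, evaluate $\nabla f,\nabla g,\phi$ at $\theta_t$, and put $x=g(\theta_t)-c$. By (3), $\phi=ax$ for some $a>0$. Let $0<|\epsilon|<1/a$. For either sign of $\epsilon$, the map $z\mapsto[x-\epsilon z]_+/\epsilon$ is non-increasing, since its slopes are $0$ and $-1$. Hence

$$\begin{aligned}
\frac{[x-\epsilon\nabla g^\top v_t]_+-[x]_+}{\epsilon}
&\le\frac{[(1-\epsilon a)x]_+-[x]_+}{\epsilon}&&//\ \nabla g^\top v_t\ge ax\text{ by (5)}\\
&=-a[x]_+=-[\phi]_+.&&//\ 1-\epsilon a>0\text{ and }a>0
\end{aligned}$$

Because $g(\theta_{t+\epsilon})-c=x-\epsilon\nabla g^\top v_t+o(\epsilon)$ and $[\,\cdot\,]_+$ is 1-Lipschitz, letting $\epsilon\to0$ gives

$$\overline D\,[g(\theta_t)-c]_+\le-[\phi]_+. \tag{7}$$

For the objective, (4) and (5) give

$$\frac{d}{dt}f(\theta_t)=-(v_t-\lambda_t\nabla g)^\top v_t=-\|v_t\|^2+\lambda_t\phi. \tag{8}$$

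Adding $\mu$ times (7) to (8) and writing $\phi=[\phi]_+-[-\phi]_+$ yields (6). $\square$

### 3.2 Proof of Corollary 2.3

*Proof of Corollary 2.3.* i) Let $h(t)=[g(\theta_t)-c]_+$, and fix $0\le r<s$ and $\delta>0$. By (7), the continuous function $h(t)-\delta t$ has negative upper derivative everywhere. Its maximum over $[r,s]$ is therefore at $r$, because the left difference quotients at any other maximizer would be non-negative. Letting $\delta\downarrow0$ gives $h(s)\le h(r)$.

Let $T\in[0,\infty]$ be the first zero of $h$, with $T=\infty$ if there is none. Then $h(t)=g(\theta_t)-c$ for $t<T$, and $h(t)=0$ for $t\ge T$. So $h(t)$ and $P_\mu(\theta_t)$ are differentiable at every $t\ne T$.

ii) Both $f(\theta_s)$ and $h(s)$ are now locally absolutely continuous. By (8),

$$K_{\mu-\lambda_s}(\theta_s,\lambda_s)=-\frac{d}{ds}f(\theta_s)+\mu[\phi(\theta_s)]_+.$$

By (7), $0\le[\phi(\theta_s)]_+\le-h'(s)$ for $s\neq T$. Both terms on the right are thus integrable over $[0,t]$, and integrating gives the claim. $\square$

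### 3.3 Boundary Crossing and Non-differentiability

Section 6.1 of Gong et al. (2021) uses the claim that $\nabla g(\theta_t)^\top v_t=0$ whenever $g(\theta_t)=c$. Slackness gives this when $\lambda_t>0$. When $\lambda_t=0$, the flow may cross the boundary transversally.

**Example 3.1.** Take $d=1$, $f(\theta)=g(\theta)=\theta^2/2$, $c=1/2$ and $\phi=g-c$. Since $\theta^2\ge(\theta^2-1)/2$, the choice $v=\nabla f$ is always feasible in (2). So $\lambda_t=0$, and $\theta_t=e^{1-t}$ is a solution. At $t=1$ we have $g(\theta_1)=c$, but $\nabla g(\theta_1)^\top v_1=1$. The penalty

$$P_\mu(\theta_t)=\tfrac12e^{2-2t}+\tfrac\mu2\big[e^{2-2t}-1\big]_+$$

has left derivative $-1-\mu$ and right derivative $-1$ at $t=1$, while $K_\mu(\theta_1,0)=1$.

For $\mu>0$ the ordinary derivative therefore does not exist at $t=1$, so the exceptional time in Corollary 2.3 can occur. Inequality (6) holds there with equality.

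## 4 Multiple Constraints

Section 7 of Gong et al. (2021) formulates the method for constraints $g_i\le c_i$, $i=1,\dots,m$. The program in (2) then carries the $m$ constraints $\nabla g_i(\theta_t)^\top v\ge\phi_i(\theta_t)$. These are linear in $v$, so whenever the program is feasible, the KKT theorem provides multipliers $\lambda_{t,i}\ge0$ with

$$v_t=\nabla f(\theta_t)+\sum_{i=1}^m\lambda_{t,i}\nabla g_i(\theta_t),\qquad\lambda_{t,i}\nabla g_i(\theta_t)^\top v_t=\lambda_{t,i}\phi_i(\theta_t). \tag{9}$$

Our proof applies without sorting the constraints into violated, active and inactive ones.

**Proposition 4.1.** *Let $f,g_1,\dots,g_m$ be differentiable, with $\operatorname{sign}\phi_i=\operatorname{sign}(g_i-c_i)$ for each $i$. Suppose that for all $t\ge0$ the program is feasible and $d\theta_t/dt=-v_t$. Then for all $\mu_1,\dots,\mu_m\ge0$ and all $t\ge0$,*

$$\overline D\Big(f(\theta_t)+\sum_{i=1}^m\mu_i[g_i(\theta_t)-c_i]_+\Big)\le-\|v_t\|^2-\sum_{i=1}^m\Big((\mu_i-\lambda_{t,i})[\phi_i(\theta_t)]_++\lambda_{t,i}[-\phi_i(\theta_t)]_+\Big).$$

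*Proof.* The only property of the minimizer $v_t$ used to derive (7) was $\nabla g^\top v_t\ge\phi$. So (7) holds for each triple $(g_i,c_i,\phi_i)$. By (9), $\frac{d}{dt}f(\theta_t)=-\|v_t\|^2+\sum_i\lambda_{t,i}\phi_i(\theta_t)$. Add to this the $m$ inequalities with weights $\mu_i$, and use the subadditivity of $\limsup$. $\square$
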